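\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\atm}{\mathit{Atm}}
\newcommand{\val}{\mathit{Val}}
\newcommand{\alt}{\mathit{Alt}}
\newcommand{\dep}{\mathit{depth}}
\newcommand{\takevalue}[1]{\mathsf{t}({#1})}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\cnd}{\Rrightarrow}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\begin{document}

\title{A Topological Criterion for Uniform Contrastive Explanations in Total Classifier Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Formal explainable AI usually starts from a classifier and computes its explanations. We ask which requirements on explanations can be met by some classifier. We consider total classifiers with binary features and finitely many classes, and explanations that are finite conjunctions of literals. A classifier \emph{realizes} a connected graph on the classes if the contrastive explanations of every instance lead to exactly the neighbours of its class. We prove that a graph is realized with finitely many features if and only if its fundamental group, with triangles and squares filled in, is finite. If this group is infinite, the graph is still realized with countably many features. However, no realization is then Borel, and in no realization does even one decision have an abductive explanation. We also treat general policies that forbid or guarantee contrastive explanations between classes. If a policy is met by a classifier with one abductive explanation, it is met with finitely many features. The least possible length of an abductive explanation of a given class lies between $m$ and $2m+2$, where $m$ is a combinatorial invariant of the policy and the class. Its finite values are not bounded by any computable function of the number of classes.
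\end{abstract}

\section{Introduction}

Logic-based approaches to explainable AI (XAI) distinguish two questions about the decision of a classifier. An abductive explanation (AXp) says why the decision was made, by giving a minimal set of feature values that forces it \cite{INM,DH}. A contrastive explanation (CXp) says why another decision was not made, by giving a minimal set of features whose perturbation changes the decision \cite{INAM}. At a single instance with finitely many features, the two notions determine each other by hitting-set duality \cite{INAM}.

Liu and Lorini \cite{LL} represent both notions in a modal logic of classifiers, allowing several classes and infinitely many features. A logic makes it possible to state requirements on explanations and to ask whether any classifier satisfies them. However, their formula for CXp needs a fixed finite set of features, so it cannot be used when the choice of features is left open. They also observe that with infinitely many features a decision may have no AXp, and that this cannot happen if only finitely many features matter. Two questions arise. Which requirements on CXps can be met, if any number of features may be used? And which of them are compatible with the existence of AXps? An example shows that the answers are not obvious.

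\begin{example}[A ring of offers, informal]\label{ex:informal}
A bank assigns one of several loan offers to every possible applicant. The offers are arranged in a ring, with similar offers next to each other. The bank makes two promises. First, a minimal change of an application that alters the offer always leads to an adjacent offer. Second, every applicant can be shown such a change for each of the two adjacent offers.

With four offers, two features suffice to keep both promises. With five offers, no finite number of features does. But suppose that a sixth outcome, manual review, is added and declared adjacent to all five offers. Then the promises can be kept, for all adjacent pairs of outcomes.
\end{example}

To see the problem with five offers, flip features one at a time and count the net number of steps made around the ring. A square of four instances cannot go around a ring of five, so the count depends only on the instance reached. An applicant with the highest count has no minimal change leading to the next offer.

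Our main result is that obstructions of this kind are the only ones. Throughout, classifiers are total, features are binary and explanations are finite. Let $G$ be a finite connected graph whose vertices are the classes. A classifier \emph{realizes} $G$ if, at every instance, the classes to which the CXps lead are exactly the neighbours of the actual class. So all those who receive the same decision are offered the same alternatives, which is a form of equal recourse (cf.\ \cite{USL}). Let $\pi_1(G)$ be the fundamental group of the space obtained from $G$ by filling every triangle and every square. Theorem~\ref{th:main} states that the following are equivalent:
\begin{itemize}
\item $G$ is realized by a classifier with finitely many features;
\item $G$ is realized by a classifier in which at least one decision has an AXp;
\item $G$ is realized by a Borel classifier with countably many features;
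\item $\pi_1(G)$ is finite.
\end{itemize}
Without such restrictions every $G$ is realized (Proposition~\ref{pr:all}). Thus a consistent requirement on the answers to why-not questions can exclude every answer to every why question. We also prove a finite model theorem for general policies on CXps (Theorem~\ref{th:fmp}), and bounds on the length of the shortest AXp that a policy permits (Theorem~\ref{th:length}). The main difficulty lies in constructing classifiers. A path from an instance to another class does not give a CXp, since \emph{every} proper subset of the flipped features must leave the decision unchanged.

Let us relate this to earlier work. Ignatiev, Stuckey and Marques-Silva \cite{ISM} connect explanations at two instances: the features of a CXp are contained in an AXp of the instance to which it leads. Amgoud and Cooper \cite{AC} study axioms for counterfactual explainers. Logics based on Hamming distance are studied in \cite{AHLL,KSS}, and Proposition~\ref{pr:all} is close in spirit to the completeness theorems for infinite sequences in \cite{KSS}. We know of no earlier characterization of the patterns that CXps can form across all instances of a classifier.

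The closest mathematical precedent is topological. Following Smale \cite{Smale}, Walsh \cite{Walsh} proved that a map from a compact connected PL manifold of dimension at least three to a compact connected absolute neighbourhood retract is homotopic to an open surjection exactly when the image of the fundamental group has finite index. Our Lemma~\ref{lem:contract} is a discrete counterpart of his companion result on monotone maps, proved by folding in the manner of Stallings \cite{Stallings}. That lemma supplies only paths. The passage from paths to subcubes is Lemma~\ref{lem:straight}, which combines a random hash with the shifted grids used in Kolmogorov's superposition theorem \cite{Kolmogorov}. The group $\pi_1(G)$ comes from discrete homotopy theory \cite{BKLW,KM}. Our Baire category argument is of a kind standard in descriptive combinatorics (see, e.g., \cite{Hou}).

\paragraph{Outline}
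Section~\ref{sec:policies} defines contrastive policies. Section~\ref{sec:real} gives a graph semantics for them and characterizes realizability, first with finitely and then with infinitely many variables. Section~\ref{sec:length} concerns the length of AXps. Section~\ref{sec:ext} draws consequences for counterfactual conditionals and for knowledge. The longer proofs are in the technical annex.

\section{Contrastive Policies for Classifiers}\label{sec:policies}

\subsection{Basic Notions}

Let $\val$ be a finite nonempty set of classes and let $\atm_0$ be a finite or countably infinite set of features. An \emph{instance} is a set $s\subseteq\atm_0$, and a \emph{classifier} is a function $f:2^{\atm_0}\to\val$. This is a classifier model in the sense of \cite{LL} in which all instances are present. We call $f$ \emph{finite} if $\atm_0$ is finite. The set $\atm_0$ may vary from one classifier to another.

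A \emph{term} is a consistent finite conjunction of literals. Its \emph{length} is the number of its literals. It is \emph{sufficient} for $c$ if every instance satisfying it has class $c$. We write $\sd$ for symmetric difference.

\begin{definition}[Explanations]
Let $\lambda$ be a term true at $s$, with set of features $Y$, and let $c=f(s)$.
\begin{itemize}
\item $\lambda$ is an \emph{AXp for $c$} if it is sufficient for $c$ and no proper subterm is.
\item $\lambda$ is a \emph{CXp at $s$} if $f(s\sd Y)\neq c$ and $f(s\sd Y')=c$ for all $Y'\subsetneq Y$. It \emph{leads to} the class $f(s\sd Y)$.
\end{itemize}
The set of classes to which the CXps at $s$ lead is denoted by $\alt_f(s)$.
\end{definition}

These are the semantic conditions of \cite[Section 5]{LL}. They make sense for infinite $\atm_0$ too. Every term sufficient for $c$ contains an AXp for $c$.

Graphs are simple and undirected, and $N_G(c)$ is the set of neighbours of $c$.

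\begin{definition}[Policy]
A \emph{policy} is a pair $\Pi=(G,R)$, where $G$ is a graph on $\val$ and $R$ is a set of pairs $(c,D)$ with $D\subseteq N_G(c)$. A classifier $f$ \emph{complies} with $\Pi$ if, for every instance $s$:
\begin{description}
\item[(P1)] $\alt_f(s)\subseteq N_G(f(s))$;
\item[(P2)] $\alt_f(s)\cap D\neq\emptyset$ whenever $(f(s),D)\in R$.
\end{description}
The \emph{uniform policy} $\Pi_G$ has $R=\{(c,\{d\}):d\in N_G(c)\}$. We say that $f$ \emph{realizes} $G$ if it complies with $\Pi_G$, that is, if $\alt_f(s)=N_G(f(s))$ for all $s$.
\end{definition}

\begin{example}[A ring of offers, formal]
The promises of Example~\ref{ex:informal} are (P1) and (P2) for the uniform policy of a cycle. The cycle $C_4$ is realized by giving different classes to the four instances over two features.
\end{example}

\subsection{Discussion}

\paragraph{Cubes and subcubes}
We write $x\simeq y$ if the vertices $x,y$ are equal or adjacent. A \emph{graph map} is a function that preserves $\simeq$. A \emph{walk} of length $m$ is a sequence $\gamma=(\gamma_0,\dots,\gamma_m)$ with $\gamma_i\simeq\gamma_{i+1}$, and $\gamma d$ is the result of appending the vertex $d$. Products of graphs are Cartesian, so an edge changes one coordinate only. A \emph{grid} is a finite product of paths $[0,N]=\{0,\dots,N\}$.

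The \emph{cube} $2^{\atm_0}$ is the graph in which instances are adjacent when they differ in one feature. A \emph{subcube through $s$} is a set $\{s\sd Y':Y'\subseteq Y\}$ with $Y$ finite.

\begin{proposition}\label{pr:basic}
Let $f$ be a classifier.
\begin{enumerate}
\item For $d\neq f(s)$, we have $d\in\alt_f(s)$ if and only if some subcube through $s$ has image $\{f(s),d\}$.
\item (P1) holds at all instances if and only if $f$ is a graph map into $G$.
\end{enumerate}
\end{proposition}

\paragraph{Totality}
Our characterization needs all instances to be present. Consider the ten subsets of $\{p_1,\dots,p_5\}$ that are initial or final segments. They form an isometric cycle in the cube. Numbering them cyclically modulo five gives a partial classifier whose CXps, in the sense of \cite{LL}, follow the pattern $C_5$.

\section{Realizability}\label{sec:real}

\subsection{Alternative Graph Semantics}

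We first replace the cube by an arbitrary graph and subcubes by walks.

\begin{definition}[Graph model]
Let $g:H\to G$ be a graph map. A vertex $d\neq g(x)$ of $G$ is an \emph{exit} of $x$ if there is a walk from $x$ whose last vertex has image $d$ and whose other vertices have image $g(x)$. The pair $(H,g)$ is a \emph{graph model} of $\Pi=(G,R)$ if $x$ has an exit in $D$ whenever $(g(x),D)\in R$.
\end{definition}

A compliant classifier is a graph model, since the features of a CXp can be flipped one at a time.

Two walks are \emph{homotopic} if they are connected by a sequence of moves of the following kind: replace a subwalk $\alpha$ by a walk $\beta$ with the same ends, where the lengths of $\alpha$ and $\beta$ add up to at most four. For connected $G$, the homotopy classes of closed walks at a vertex form the group $\pi_1(G)$. It is the fundamental group of the complex obtained by attaching a disc to every cycle of length three or four \cite{BKLW}. A connected graph is \emph{simply connected} if this group is trivial.

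The \emph{universal cover} $\widetilde G$ has as vertices the homotopy classes $[\gamma]$ of walks from a fixed vertex. The neighbours of $[\gamma]$ are the classes $[\gamma d]$ with $d$ adjacent to the end of $\gamma$. By standard covering theory, $\widetilde G$ is simply connected and has $|\pi_1(G)|$ vertices over each vertex of $G$ (see \cite[Section 4]{KM}).

\begin{fact}\label{fa:ladder}
If $\gamma,\gamma'$ are walks of length $m$ with $\gamma_i\simeq\gamma'_i$ for all $i$, then $\gamma\gamma'_m$ is homotopic to $\gamma_0\gamma'$.
\end{fact}

Indeed, replace $\gamma_{i-1}\gamma_i\gamma'_i$ by $\gamma_{i-1}\gamma'_{i-1}\gamma'_i$ for $i=m,\dots,1$. Call a graph $H$ \emph{contractible} if there are graph maps $\rho_0,\dots,\rho_n:H\to H$ such that $\rho_0$ is constant, $\rho_n$ is the identity and $\rho_t(x)\simeq\rho_{t+1}(x)$ for all $t,x$. By Fact~\ref{fa:ladder}, contractible graphs are simply connected.

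Let $W_m(c)$ be the graph whose vertices are the walks of length $m$ from $c$ in $G$, with $\gamma\simeq\gamma'$ if $\gamma_i\simeq\gamma'_i$ for all $i$. The \emph{truncation} $\gamma^t\in W_m(c)$ is given by $\gamma^t_i=\gamma_{\min(i,t)}$. The maps $\gamma\mapsto\gamma^t$ show that every nonempty subset of $W_m(c)$ closed under truncation induces a contractible graph.

\begin{definition}[Depth]
We write $\dep(\Pi,c)$ for the least $m$ such that some nonempty $Z\subseteq W_m(c)$ is closed under truncation and is a graph model of $\Pi$ under the endpoint map $\gamma\mapsto\gamma_m$. If there is no such $m$, the depth is infinite.
\end{definition}

The depth measures how long a walk back to $c$ has to be kept in memory while its endpoint follows the policy. It resembles the filling length of geometric group theory \cite{GR}. Its definition does not mention features, and $\dep(\Pi,c)\le m$ can be decided by a finite search.

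\subsection{Finite-Variable Case}

The following notion allows us to turn graph models into classifiers.

\begin{definition}[Tracing map]
A graph map $\varphi$ from a finite cube to a graph $H$ is \emph{tracing} if, for every instance $s$ and every connected set $P$ of vertices containing $\varphi(s)$, some subcube through $s$ has image exactly $P$.
\end{definition}

The image of a subcube is always connected. So a tracing map has, at every instance, all the subcube images that a graph map could have.

\begin{theorem}\label{th:trace}
Let $H$ be a finite connected graph with $\pi_1(H)$ finite. Then there is a tracing map from a finite cube onto $H$.
\end{theorem}

The proof has two steps. We first partition a grid into connected regions whose adjacency graph is $\widetilde H$. We then map a much larger cube onto the grid so that, from every instance, every walk in the grid is followed by some subcube. Theorem~\ref{th:trace} yields the equivalence of the two semantics.

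\begin{theorem}\label{th:finite}
For a policy $\Pi$ and a class $c$, the following are equivalent:
\begin{enumerate}
\item some finite classifier complies with $\Pi$ and takes the value $c$;
\item $\Pi$ has a finite simply connected graph model whose image contains $c$;
\item $\dep(\Pi,c)$ is finite.
\end{enumerate}
\end{theorem}

\subsection{Infinite-Variable Case}

For arbitrary classifiers with infinitely many features there is no obstruction. The proof uses the axiom of choice.

\begin{proposition}\label{pr:all}
Every connected graph on $\val$ is realized by a classifier with countably infinitely many features.
\end{proposition}

However, the extra features are of no help once a single AXp is required. The same is true under a mild definability assumption. Give $2^{\atm_0}$ the product topology. A classifier is \emph{Baire measurable} if every set $f^{-1}(c)$ differs from an open set by a meagre set. All Borel classifiers are Baire measurable.

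\begin{theorem}\label{th:fmp}
Let $f$ be a classifier with countably infinitely many features that complies with $\Pi$. Suppose that $f$ has an AXp for $c$, or that $f$ is Baire measurable and $f^{-1}(c)$ is not meagre. Then some finite classifier complies with $\Pi$ and takes the value $c$.
\end{theorem}

Only one AXp is assumed here, so $f$ itself may depend on infinitely many features. We can now state the main result.

\begin{theorem}\label{th:main}
For a connected graph $G$ on $\val$, the following are equivalent:
\begin{enumerate}
\item $G$ is realized by a finite classifier;
\item $G$ is realized by a classifier in which some decision has an AXp;
\item $G$ is realized by a Borel classifier with countably infinitely many features;
\item $\pi_1(G)$ is finite.
\end{enumerate}
In the third condition, ``Borel'' can be replaced by ``Baire measurable''.
\end{theorem}

\begin{example}
We have $\pi_1(C_5)=\mathbb Z$. So a bank that keeps its promises for five offers has no AXp for any applicant. Adding manual review gives a graph with a vertex adjacent to all others. This graph is contractible, hence realized by a finite classifier. A connected graph with no cycles of length three or four is realized by a finite classifier if and only if it is a tree, since its group is free.
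\end{example}

If ZF is consistent, then so is ZF with dependent choice and the assertion that every set of reals has the Baire property \cite{Shelah}. Our proof of Theorem~\ref{th:main} needs no more than dependent choice. Under the same consistency assumption, ZF with dependent choice therefore cannot prove that $C_5$ is realized.

\section{Length of Explanations}\label{sec:length}

The depth also determines, up to a factor of two and an additive constant, how short an AXp can be.

\begin{theorem}\label{th:length}
Let $\Pi$ be a policy and let $m=\dep(\Pi,c)$.
\begin{enumerate}
\item In every classifier complying with $\Pi$, every AXp for $c$ has length at least $m$.
\item If $m$ is finite, some finite classifier complying with $\Pi$ has an AXp for $c$ of length at most $2m+2$.
\end{enumerate}
\end{theorem}

By the Adian--Rabin theorem \cite{Adian,Rabin}, it is undecidable whether a finite presentation defines a finite group. This gives the following corollary. A similar use of the fundamental group appears in distributed computing \cite{GK}.

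\begin{corollary}\label{co:comp}
It is undecidable whether a given finite connected graph is realized by a finite classifier. Moreover, for every computable function $b$ there is a connected graph, with $k$ vertices say, that is realized by a finite classifier although every AXp in every realization has length greater than $b(k)$.
\end{corollary}

Table~\ref{tab} collects the results for uniform policies.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Total classifiers} & \textbf{Connected graphs realized} & \textbf{Realizability}\\
\hline
Finite & $\pi_1(G)$ finite & Undecidable\\
With at least one AXp & $\pi_1(G)$ finite & Undecidable\\
Baire measurable & $\pi_1(G)$ finite & Undecidable\\
Arbitrary & All & Trivial\\
\hline
\end{tabular}
\caption{Uniform policies on finitely many classes}\label{tab}
\end{table}

\section{Extensions}\label{sec:ext}

\subsection{Counterfactual Conditionals}

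The counterfactual conditional of \cite{LL} minimizes the number of flipped features, whereas a CXp is minimal for inclusion. Let $\alt^{\#}_f(s)$ be the set of classes of the instances that are Hamming-closest to $s$ among those not classified as $f(s)$. The two kinds of minimality allow different patterns.

\begin{proposition}\label{pr:hamming}
If a finite classifier satisfies $\alt^{\#}_f(s)=N_G(f(s))$ for all $s$, then it realizes $G$. There is a connected graph on eleven vertices that is realized by a finite classifier, but for which no finite classifier satisfies this equation at all instances.
\end{proposition}

Liu and Lorini mention conditionals based on inclusion as a subject for further work. Add to their language a conditional $\varphi\cnd\psi$, true at $s$ if $\psi$ holds at every $\varphi$-instance $s'$ for which $s\sd s'$ is minimal under inclusion. The resulting logic has no effective complete axiomatization over finite classifiers, even with two classes.

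\begin{corollary}\label{co:axiom}
Let $\val=\{0,1\}$. The set of formulas of the extended language that are valid in all finite total classifiers containing their features is not recursively enumerable.
\end{corollary}

\subsection{Epistemic Extension}

In the epistemic models of \cite{LL}, an agent sees a set $\mathit{Obs}$ of features. In a finite classifier, the instances that it considers possible form a subcube through the actual instance. Under (P1), the decisions that it considers possible therefore form a connected set in $G$. All such sets occur at all instances exactly when the classifier is a tracing map, and a tracing map realizes $G$. Theorems~\ref{th:trace} and~\ref{th:main} thus give the following.

\begin{corollary}
A connected graph $G$ on $\val$ has finite $\pi_1(G)$ if and only if there is a finite classifier with this property: at every instance, as $\mathit{Obs}$ varies, the sets of decisions considered possible are exactly the connected sets containing the actual decision.
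\end{corollary}

\section{Conclusion}

We have determined which connected patterns of contrastive explanation a total classifier with finitely many binary features can offer uniformly. They are those with finite fundamental group. The same condition decides whether a pattern is compatible with the existence of any abductive explanation, even when infinitely many features are allowed. For general policies, the depth governs both the existence and the least length of such explanations.

Several questions remain. Our classifiers have a very large number of features, which we have not tried to minimize. Theorem~\ref{th:length} concerns the shortest AXp for a class, and we do not know whether all decisions can have AXps of length polynomial in the depth. Finally, Proposition~\ref{pr:hamming} shows that Hamming counterfactuals are subject to a further obstruction. We have no characterization of their patterns.

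\appendix

\section{Technical annex}

\subsection{Proof of Proposition~\ref{pr:basic}}

\begin{proof}
A CXp leading to $d$ spans a subcube with image $\{f(s),d\}$. Conversely, given such a subcube spanned by $Y$, a minimal $Y'\subseteq Y$ with $f(s\sd Y')=d$ gives a CXp leading to $d$.

If adjacent instances have different classes, the feature in which they differ gives a CXp. So (P1) makes $f$ a graph map. Conversely, let $f$ be a graph map and $d\in\alt_f(s)$. Then $\{f(s),d\}$ is the image of a subcube, hence connected.
\end{proof}

\subsection{Proof of Theorem~\ref{th:trace}}

Call a graph map $g$ \emph{open} if, for all $x$, every neighbour of $g(x)$ is an exit of $x$. Call it a \emph{contraction} if its fibres are nonempty and connected and every edge of the target is the image of an edge. Contractions are open and closed under composition.

\begin{lemma}\label{lem:compose}
If $\varphi$ is a tracing map into $H'$ and $g:H'\to H$ is an open map of finite graphs, then $g\circ\varphi$ is tracing.
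\end{lemma}

\begin{proof}
Let $P$ be connected with $g(\varphi(s))\in P$, and let $P'$ be the component of $\varphi(s)$ in $g^{-1}(P)$. If $x\in P'$ and $d\in P$ is adjacent to $g(x)$, a walk witnessing that $d$ is an exit of $x$ stays in $P'$. Hence $g(P')=P$. Now take a subcube through $s$ whose image under $\varphi$ is $P'$.
\end{proof}

\begin{lemma}\label{lem:contract}
Every finite simply connected graph is the image of a grid under a contraction.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the class of images of grids under contractions. It contains the one-vertex graph and is closed under identifying two adjacent vertices.

\medskip\noindent
\emph{Step 1: $\mathcal C$ is closed under adding a pendant vertex, and under adding an edge between vertices at distance two or three.}

Let $g:\Gamma\to H$ be a contraction, where $\Gamma=\prod_i[0,N_i]$. Put $\Gamma^+=\prod_i[0,3N_i]$, and let $\rho:\Gamma^+\to\Gamma$ round each coordinate of $z/3$ to the nearest integer. Then $\rho$ is a contraction. Give the vertex $(z,e)$ of the grid $\Gamma^+\times[0,1]$ the colour $g(\rho(z))$. We shall recolour only vertices of the upper layer $e=1$. In the lower layer every old colour then remains connected and every old edge remains represented. Each unchanged upper vertex is adjacent to a lower vertex of its colour.

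To attach a new vertex $b$ to $a$, choose $x$ with $g(x)=a$ and recolour $(3x,1)$ with $b$. All its neighbours have colour $a$, so we obtain the required contraction.

To add an edge $ab$, let $a,u,v,b$ be a shortest path in $H$, where $v$ is omitted if the distance is two. Since $g$ is a contraction, $\Gamma$ contains a simple path $x_0,\dots,x_n$ with images
\[
a,\ u,\dots,u,\ v,\dots,v,\ b.
\]
Let $P$ be the path in $\Gamma^+$ joining $3x_0,\dots,3x_n$ by straight segments. On $P\times\{1\}$, change $u$ to $a$ and $v$ to $b$. The colours along this path become $a,\dots,a,b,\dots,b$, and its ends are unchanged. So all colours remain connected and the edge $ab$ is represented.

It remains to check that the new colouring is a graph map into $H+ab$. Consider an edge at a recoloured vertex $(z,1)$. If its ends had the same old colour, their new colours both lie in $\{a,u\}$ or both lie in $\{v,b\}$. Otherwise the other end is $(z',1)$ with $\rho(z')\neq\rho(z)$. Then $z$ and $z'$ differ in a coordinate where they take the values $3t+1$ and $3t+2$, in some order. A vertex of $P$ has at most one coordinate not divisible by three, namely the one along its segment. So $z'$ lies on the same segment of $P$, and both new colours lie in $\{a,b\}$.

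\medskip\noindent
\emph{Step 2: $\mathcal C$ is closed under identifying two vertices at distance at most four.}

At distance at most three, add the edge if it is missing and contract it. For a shortest path $a,u,v,w,b$, first add the edge $aw$ and then identify $a$ and $b$, which are now at distance two. The extra edge merges with $bw$.

\medskip\noindent
\emph{Step 3: every finite simply connected graph $H$ belongs to $\mathcal C$.}

Fix a vertex $r$. For every vertex $v$ choose a walk $\sigma_v$ from $r$ to $v$, with $\sigma_r$ of length zero. For every pair $v\simeq w$ choose a sequence of moves from $\sigma_vw$ to $\sigma_w$. Let $\Lambda$ bound the lengths of all walks involved. Let $T$ be the tree of walks from $r$ of length at most $\Lambda$, with edges from $\gamma$ to $\gamma v$. By Step 1, $T\in\mathcal C$.

Label every vertex of $T$ by its endpoint. As long as two distinct vertices at distance at most four have the same label, identify them. By Step 2, this process ends with a graph $H'\in\mathcal C$. It also gives a surjective graph map $q:T\to H'$ and a labelling $H'\to H$ that is a graph map. In $H'$, vertices with the same label at distance at most four are equal. In particular,
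\begin{equation}\label{eq:fold}
q(\gamma)=q(\gamma')\quad\text{implies}\quad q(\gamma v)=q(\gamma'v),
\end{equation}
whenever both extensions belong to $T$.

Suppose that two walks in $T$ differ by a move replacing $\alpha$ by $\beta$. Their prefixes up to the ends of $\alpha$ and $\beta$ have the same label and are at distance at most four. So $q$ identifies these prefixes and, by (\ref{eq:fold}), the two walks. Therefore $q(\sigma_vw)=q(\sigma_w)$ for all $v\simeq w$. By (\ref{eq:fold}) and induction on length, $q(\gamma)=q(\sigma_v)$ for every $\gamma\in T$ ending in $v$. Hence the labelling is bijective. Each edge $vw$ of $H$ is the image of the edge between $q(\sigma_v)$ and $q(\sigma_vw)$. So $H'$ is isomorphic to $H$.
\end{proof}

Every grid $\prod_i[0,N_i]$ is the image of a finite cube under a \emph{counting map}: split the features into blocks of sizes $N_i$ and count the true features in each block. This map is open. Moreover, every axis-parallel segment starting at the image of $s$ is the image of a subcube through $s$. To obtain that subcube, let the required number of false features, or of true features, of one block vary.

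\begin{lemma}\label{lem:straight}
For every $M\ge1$ there is a tracing map from a finite cube onto $\{0,1\}^M$.
\end{lemma}

\begin{proof}
Put $L=2^{M+1}$. By traversing a spanning tree, we see that every connected subset of $\{0,1\}^M$ is the vertex set of a walk of length $L$ starting at any of its points. Index the coordinates of $\{0,1\}^M$ by $j=0,\dots,M-1$.

For an integer $k$ to be chosen, let
\[
p=2L(L+1)k+1,\qquad a_i=Lk+i\quad(1\le i\le k).
\]
For $1\le q\le L$ we have $qLk<qa_i\le(q+1)Lk$. Hence the numbers $qa_i$ are distinct and lie in $[1,(p-1)/2]$. So the $2Lk$ residues $\pm qa_i$ modulo $p$ are distinct.

Choose functions $h_0,\dots,h_{M-1}:\mathbb Z_p\to\{0,1\}$ uniformly and independently at random. Let $\sigma\in\mathbb Z_p^M$, and let $y=(y_1,\dots,y_L)$ be a sequence of points of $\{0,1\}^M$. Call $i$ \emph{good} for $(\sigma,y)$ if
\[
h_j(\sigma_j+qa_i)=h_j(\sigma_j-qa_i)=(y_q)_j\qquad\text{for all $j$ and all }1\le q\le L.
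\]
For fixed $(\sigma,y)$, these $k$ events are independent and each has probability $2^{-2LM}$. The probability that some pair has no good index is thus at most
\[
p^M\,2^{LM}\,\bigl(1-2^{-2LM}\bigr)^k .
\]
Since $p$ is linear in $k$, this is less than one for large $k$. Fix $k$ and functions $h_j$ for which every pair has a good index.

On the grid $[0,2LM]^k$ define
\[
\sigma_j(z)=\sum_{i=1}^k a_i\left\lfloor\frac{z_i+j}{M}\right\rfloor \bmod p,
\qquad
\psi(z)=\bigl(h_j(\sigma_j(z))\bigr)_{0\le j<M}.
\]
Changing $z_i$ by one changes $\lfloor(z_i+j)/M\rfloor$ for exactly one $j$. So $\psi$ is a graph map into $\{0,1\}^M$.

Let $z$ be a point of the grid and let $y_0,\dots,y_L$ be a walk with $y_0=\psi(z)$. Choose $i$ good for $\sigma(z)$ and $(y_1,\dots,y_L)$. Let $e_i$ be the $i$th unit vector, and choose $\varepsilon=\pm1$ so that $z+\varepsilon LMe_i$ lies in the grid. For $0\le t\le LM$ write $t=qM+r$ with $0\le r<M$. Then
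\[
\sigma_j(z+\varepsilon te_i)=\sigma_j(z)+\varepsilon q_ja_i,
\]
where $q_j\in\{q,q+1\}$, and $q_j=q$ if $r=0$. So the $j$th coordinate of $\psi(z+\varepsilon te_i)$ is $(y_{q_j})_j$. This holds by goodness if $q_j\ge1$, and by $y_0=\psi(z)$ if $q_j=0$.

If $r=0$, the image is therefore $y_q$. If $r>0$, each of its coordinates agrees with $y_q$ or with $y_{q+1}$. These two points differ in at most one coordinate, so the image is one of them. Thus $\psi$ maps the segment from $z$ to $z+\varepsilon LMe_i$ onto $\{y_0,\dots,y_L\}$. The composite of $\psi$ with the counting map onto $[0,2LM]^k$ is tracing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trace}]
The universal cover $\widetilde H$ is finite and simply connected. By Lemma~\ref{lem:contract}, it is the image of a grid $\Gamma$ under a contraction, and we may assume that $\Gamma$ has an edge. We obtain open maps
\[
\{0,1\}^M\longrightarrow\Gamma\longrightarrow\widetilde H\longrightarrow H,
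\]
namely a counting map, the contraction and the endpoint map. Apply Lemma~\ref{lem:straight}, and then Lemma~\ref{lem:compose} three times. The resulting tracing map is onto because $H$ is connected.
\end{proof}

\subsection{Proof of Theorem~\ref{th:finite}}

The following lemma is stated for one component of the cube, because the infinite cube is disconnected. Two instances lie in the same component exactly when they differ in finitely many features.

\begin{lemma}\label{lem:lower}
Let $f$ comply with $\Pi$, let $U$ be a component of its cube and let $\lambda$ be a term of length $m$. If all instances in $U$ satisfying $\lambda$ have class $c$, then $\dep(\Pi,c)\le m$.
\end{lemma}

\begin{proof}
Let $p_1,\dots,p_m$ be the features of $\lambda$. For $s\in U$ and $0\le t\le m$, obtain $s^t\in U$ from $s$ by giving $p_{t+1},\dots,p_m$ the values prescribed by $\lambda$. Then
\[
\gamma(s)=\bigl(f(s^0),\dots,f(s^m)\bigr)
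\]
is a walk from $c$ to $f(s)$, since $f$ is a graph map. For the same reason $s\mapsto\gamma(s)$ is a graph map into $W_m(c)$. Its image $Z$ is closed under truncation, since $\gamma(s)^t=\gamma(s^t)$. A walk witnessing an exit of $s$ is mapped to a walk witnessing the same exit of $\gamma(s)$. Hence $Z$ is a graph model of $\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
For $1\Rightarrow3$, apply Lemma~\ref{lem:lower} to the term describing an instance of class $c$. For $3\Rightarrow2$, a set $Z$ witnessing finite depth is finite and contractible, and contains the constant walk at $c$.

For $2\Rightarrow1$, let $(H,g)$ be the model and let $\varphi$ be a tracing map onto $H$. Then $f=g\circ\varphi$ is a graph map that takes the value $c$. Let $(f(s),D)\in R$. Choose an exit $d\in D$ of $\varphi(s)$, and let $P$ be the vertex set of a walk witnessing it. Some subcube through $s$ is mapped onto $P$ by $\varphi$, hence onto $\{f(s),d\}$ by $f$. By Proposition~\ref{pr:basic}, $f$ complies with $\Pi$.
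\end{proof}

\subsection{Proof of Proposition~\ref{pr:all}}

\begin{proof}
Let $T$ be the tree of all walks in $G$ from a fixed vertex, with root $o$. For $v\in T$, let $\theta_v:T\to T$ fix $v$ and move every other vertex one step towards $v$. This is a graph map, and $\theta_v(x)\simeq x$ for all $x$. List the vertices of $T$ as $v_1,v_2,\dots$, each infinitely often, and take the positive integers as features. For a finite instance $s=\{i_1<\dots<i_n\}$ put
\[
h(s)=\theta_{v_{i_n}}\circ\dots\circ\theta_{v_{i_1}}(o).
\]
Inserting one factor moves the intermediate result by at most one step, and the later factors preserve $\simeq$. So $h$ is a graph map. If $v$ is adjacent to $h(s)$, then $h(s\cup\{i\})=v$ for every sufficiently large $i$ with $v_i=v$.

Choose a representative in every component of the cube. Let $f(s)$ be the endpoint of the walk $h(s\sd r)$, where $r$ represents the component of $s$. Then $f$ is a graph map, and every neighbour of $f(s)$ is obtained by flipping one feature. So $f$ realizes $G$.
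\end{proof}

\subsection{Proof of Theorem~\ref{th:fmp}}

\begin{proof}
By Theorem~\ref{th:finite}, it suffices to verify the hypothesis of Lemma~\ref{lem:lower}. Given an AXp for $c$, any component will do.

In the Baire measurable case, $f^{-1}(c)$ is comeagre in some nonempty basic open set. So there is a term $\lambda$ such that the set $E$ of instances satisfying $\lambda$ and not classified as $c$ is meagre. Flipping a finite set of features is a homeomorphism. Hence the union of the countably many images of $E$ under such flips is meagre. By the Baire category theorem, some instance lies outside this union. Its component does not meet $E$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
Condition 1 implies 2. It also implies 3, by adding features that are ignored. Conversely, Theorem~\ref{th:fmp} gives $2\Rightarrow1$. It also gives $3\Rightarrow1$, even for Baire measurable classifiers, since one of the finitely many classes is not meagre. The implication $4\Rightarrow1$ follows from Theorem~\ref{th:trace} and Proposition~\ref{pr:basic}.

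For $1\Rightarrow4$, Theorem~\ref{th:finite} gives a nonempty graph model $Z\subseteq W_m(c)$ of $\Pi_G$ for some $m$ and $c$. If $\gamma\simeq\gamma'$ in $Z$, then $[\gamma']=[\gamma\gamma'_m]$ by Fact~\ref{fa:ladder}. In particular, $[\gamma']=[\gamma]$ if the two walks have the same endpoint. Now let $\gamma\in Z$ and $d\in N_G(\gamma_m)$. Then $d$ is an exit of $\gamma$, and the last member $\gamma'$ of a walk witnessing this satisfies $[\gamma']=[\gamma d]$. Thus the finite nonempty set $\{[\gamma]:\gamma\in Z\}$ is closed under taking neighbours in the connected graph $\widetilde G$. So $\widetilde G$ is finite, and hence so is $\pi_1(G)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:length}}

\begin{proof}
The first part follows from Lemma~\ref{lem:lower}. For the second, let $Z\subseteq W_m(c)$ witness the depth. Define
\[
Z^+=\{\gamma d:\gamma\in Z,\text{ and $d=\gamma_m$ or $d$ is an exit of $\gamma$ in $Z$}\}\subseteq W_{m+1}(c).
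\]
This set is closed under truncation. Let $X$ be a set of $2m+2$ features, and let $\mathcal A$ be the subgraph of $2^X$ induced by the sets of size at most $m+1$. The graph $K=Z^+\times\mathcal A$ is contractible: truncate the first coordinate, and then delete the features from the second one at a time. By Theorem~\ref{th:trace}, there is a tracing map $\varphi:2^A\to K$ with $A$ finite and disjoint from $X$. For $u\subseteq X$ and $z\subseteq A$ put
\[
f(u\cup z)=\eta_{|u\cap a|},\qquad\text{where }\varphi(z)=(\eta,a).
\]
Flipping one feature either keeps $\eta$ and changes the index by at most one, or keeps the index and replaces $\eta$ by some $\eta'\simeq\eta$. So $f$ is a graph map. It equals $c$ whenever $u=\emptyset$, and therefore has an AXp for $c$ of length at most $2m+2$.

It remains to prove (P2). Fix $u,z$, and write $\varphi(z)=(\eta,a)$, $t=|u\cap a|$ and $e=\eta_t$. Let $(e,D)\in R$. We shall find $d\in D$, a subcube $B\subseteq2^X$ through $u$, and a walk in $K$ from $(\eta,a)$ with vertex set $P$, such that
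\begin{equation}\label{eq:two}
\{\eta'_{|u'\cap a'|}:u'\in B,\ (\eta',a')\in P\}=\{e,d\}.
\end{equation}
This suffices, by Proposition~\ref{pr:basic}: take the product of $B$ with a subcube through $z$ that $\varphi$ maps onto $P$.

\medskip\noindent
\emph{Case $t=m+1$.} Take $B=\{u\}$ and keep $a$ fixed, so that only the last entry of the first coordinate is read. Write $\eta=\gamma e$. If $\gamma_m\neq e$, follow a walk in $Z$ witnessing that $e$ is an exit of $\gamma$, and append $e$ to each of its members. This stays in $Z^+$, because $e$ is the endpoint of the last member and an exit of all the others. Whether or not this step is needed, we reach some $\gamma'e$ with $\gamma'\in Z$ and $\gamma'_m=e$. Choose an exit $d\in D$ of $\gamma'$ and move to $\gamma'd$. Then (\ref{eq:two}) holds.

\medskip\noindent
\emph{Case $t\le m$.} Since $|X\setminus a|\ge m+1$, we can choose $Y\subseteq X\setminus a$ with $|Y|=m+1-t$. Let $B=\{u\sd Y':Y'\subseteq Y\}$. Every $u'\in B$ satisfies $u'\cap a=u\cap a$. The walk in $K$ has three stages.

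First keep $a$ and truncate $\eta$ step by step to $\eta^t$. For every $u'\in B$ the index remains $t$, so the value is $e$.

Next keep $\eta^t$, delete the features outside $u$ from $a$, and then add the features of $Y$, all one at a time. The second coordinate stays in $\mathcal A$ and contains $u\cap a$. So the index is at least $t$, and the value is still $e$.

Finally write $\eta^t=\gamma e$. Here $\gamma\in Z$ and $\gamma_t=\dots=\gamma_m=e$. Choose an exit $d\in D$ of $\gamma$ and move to $\bigl(\gamma d,(u\cap a)\cup Y\bigr)$. At this vertex the index is $t+|u'\cap Y|$. The value is $d$ if $Y\subseteq u'$ and $e$ otherwise. This proves (\ref{eq:two}).
\end{proof}

\subsection{Proof of Corollary~\ref{co:comp}}

\begin{proof}
From a finite presentation one can compute a finite connected graph $G$ such that $\pi_1(G)$ is the group presented (cf.\ \cite[Section 6]{KM}). Here is a direct construction. Triangulate the presentation complex, subdivide all simplices regularly so that each edge is cut into seven parts, and take the one-skeleton. Every small triangle is filled in the definition of $\pi_1(G)$. Filling the other short cycles adds no relation. Indeed, every vertex has a barycentric coordinate at least $1/3$, and each edge changes that coordinate by at most $1/7$. So every cycle of length at most four lies in the contractible open star of an original vertex.

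The first assertion now follows from Theorem~\ref{th:main} and the Adian--Rabin theorem. Suppose that the second fails for a computable $b$. By Theorems~\ref{th:finite} and~\ref{th:length}, a connected graph $G$ with $k$ vertices would be realized by a finite classifier exactly when $\dep(\Pi_G,c)\le b(k)$ for some $c$. This condition is decidable, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:hamming}}

\begin{proof}
Suppose that $\alt^{\#}_f(s)=N_G(f(s))$ for all $s$. An adjacent instance of another class is a closest one, so $f$ is a graph map. Every closest instance of another class is reached by a CXp. Hence $f$ realizes $G$.

Now let $G$ have vertices $a_i,b_i$ for $i\in\mathbb Z_5$ and one further vertex $o$. Its edges are $a_ia_{i+1}$, $b_ib_{i+1}$, $a_ib_i$ and $b_io$. It is contractible: first send each $a_i$ to $b_i$, and then everything to $o$. So it is realized by a finite classifier.

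Suppose that a finite $f$ satisfies the equation for this $G$. Then $f$ is onto, so some instance of class $a_0$ is adjacent to an instance of another class. Any instance $s$ adjacent to another class has neighbours of all the classes in $N_G(f(s))$, and these neighbours are again adjacent to another class. Hence the cube contains arbitrarily long walks whose classes are $a_j,a_{j+1},a_{j+2},\dots$ for some $j$.

Among such walks that flip some feature twice, take a shortest one, $s_0,\dots,s_n$. Its first and last steps flip the same feature $p$. We have $n\ge3$, since $f(s_0)\neq f(s_2)$. Exchanging the first two flips replaces $s_1$ by an instance $s'_1$ adjacent to $s_0$ and $s_2$. The only vertex $v$ of $G$ with $a_j\simeq v\simeq a_{j+2}$ is $a_{j+1}$, so $f(s'_1)=a_{j+1}$. Then $s'_1,s_2,\dots,s_n$ is a shorter walk of the same kind that flips $p$ twice, a contradiction.
\end{proof}

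\subsection{Proof of Corollary~\ref{co:axiom}}

\begin{proof}
As in \cite{LL}, $\takevalue{i}$ says that the decision is $i$, and $[\emptyset]$ is the universal modality. Let $G$ be a finite connected graph. Take a set $X$ of features $p_c$, one for each vertex $c$. Let $\nu_c$ be the term that makes $p_c$ true and the rest of $X$ false, and put
\[
\theta_c=(\nu_c\cnd\takevalue{1})\wedge\bigwedge_{d\neq c}(\nu_d\cnd\takevalue{0}).
\]
In a total classifier, $\nu_d\cnd\psi$ holds at $s$ exactly when $\psi$ holds at $(s\setminus X)\cup\{p_d\}$. So the formulas $\theta_c$ are mutually exclusive and depend only on $s\setminus X$. If they are exhaustive, they define a classifier $g$ on the features outside $X$, with values in $G$. Every finite classifier with values in $G$ arises in this way, up to renaming its features.

At a $\theta_c$-instance, the minimal changes that falsify $\theta_c$ are exactly the CXps of $g$. Therefore
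\[
[\emptyset]\bigvee_c\Bigl(\theta_c\wedge\bigl(\neg\theta_c\cnd\bigvee_{d\in N_G(c)}\theta_d\bigr)\wedge\bigwedge_{d\in N_G(c)}\neg(\neg\theta_c\cnd\neg\theta_d)\Bigr)
\]
is satisfiable in a finite classifier with two classes if and only if $G$ is realized by a finite classifier. By Corollary~\ref{co:comp}, satisfiability is undecidable. It is recursively enumerable, so validity is not.
\end{proof}

\end{document}
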